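# Two Limits on Approximating Edge-Weighted Maximum Triangle Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum triangle packing asks for a heaviest partition of an edge-weighted complete graph into triples. Chen, Tanahashi, and Wang approximate it using a maximum cycle cover and a maximum $b$-matching between its cycles, and they quote 0.9929 as the limit for polynomial-time algorithms. We lower this limit to 0.9728, assuming $NP\not\subseteq BPP$ and the Unique Games Conjecture, a proof of which was announced in 2026. The bound holds even for weights 0 and 1 with at most six unit edges at each vertex. We also show unconditionally that their upper bound on the optimum cannot certify a ratio above $\frac{13}{24}$, and that this constant is exact when the cover consists of 4-cycles.

## 1 Introduction

An instance of the *maximum triangle packing problem* (MTP) is a complete graph with nonnegative edge weights on $n$ vertices, where 3 divides $n$. A *packing* is a partition of the vertices into triples, and its weight is the total weight of the edges inside the triples. The goal is to find a heaviest packing.

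The hardness bound quoted for MTP in [5] is 0.9929, due to Chlebík and Chlebíková [6]. Later work gave $94/95$ for 3-dimensional matching [7] and, assuming $RP\ne NP$, $75/76$ for the number of vertex-disjoint triangles in a graph [1]. These two problems count only complete triples, whereas MTP also pays for incomplete ones. If disjoint triangles of a graph cover at most $sn$ vertices, the resulting bound on the weight of a packing is only $\frac{2+s}{3}n$, because the other triples may be paths. So the direct transfer to MTP loses two thirds of a gap.

On the algorithmic side, Hassin and Rubinstein [9] obtained the expected ratio $\frac{43}{83}-\epsilon$ from a maximum cycle cover and a matching between its cycles. Chen, Tanahashi, and Wang [5] replaced the matching by a $b$-matching with $b=2$. Their ratio, as later corrected, is $0.523-\epsilon$, and van Zuylen [21] achieved it deterministically. Local search for weighted 3-set packing has since given $1/1.786$ [19] and, in a recent preprint, $\frac23-\epsilon$ [22]. For metric weights, Zhao and Xiao [23] obtain $0.66835-\epsilon$.

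In this paper, we prove two limits on further progress.

- **A limit for all algorithms (Theorem 2).** Assume the Unique Games Conjecture (UGC), whose proof is announced in [17], and $NP\not\subseteq BPP$. Then no randomized polynomial-time algorithm has expected ratio 0.9728 for MTP, or 0.9864 for metric MTP. To get the first bound by the transfer above, one would need a gap of 1 versus about 0.918 for counting triangles.
- **A limit for the method of [5] (Theorem 1).** No algorithm can guarantee more than $\frac{13}{24}$ of the upper bound on the optimum used there, and $\frac{13}{24}$ is attainable for covers by 4-cycles. Moreover, the edges counted in that analysis may fail to yield more than about $\frac{7}{12}$ of the optimum. No constant $b$ raises this above $\frac{11}{18}$, so enlarging $b$ cannot bring such an analysis up to $\frac23$.

Our reduction starts with a long-code test in the style of [12]. It then reduces degrees at random, an idea used in [20, 2] and, for set packing, in [14]. The counting step generalizes the first-moment calculation for matchings in random regular hypergraphs [8], and takes the form of an entropy inequality as in [3]. The main task is to carry out this count when the randomness is placed on top of a worst-case instance and when paths and single edges also earn weight. We do this with weights on the incidences, chosen so that the sharp form of Young's inequality bounds all kinds of triples at once.

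## 2 Basic Definitions

We write $w(\cdot)$ for weight and $\mathrm{Opt}$ for the largest weight of a packing. A *cycle cover* is a set of disjoint cycles, each of length at least 3, that contains all vertices. A *$b$-matching* is a set of edges with at most $b$ edges at each vertex. Expectation is denoted by $\mathcal E$, and entropy, in natural logarithms, by $H$. We put $0\ln0=0$. For a function $f\ge0$ on a probability space, $\|f\|=(\mathcal E[f^{3/2}])^{2/3}$.

A *unique game* is a bipartite multigraph with sides $U$ and $W$, together with a permutation $\pi_e$ of $[R]=\{1,\dots,R\}$ for each edge $e$. A labeling $\ell:U\cup W\to[R]$ *satisfies* $e=(u,v)$ if $\pi_e(\ell(v))=\ell(u)$. The *value* of the game is the largest fraction of edges satisfied by one labeling. The UGC [11] states that for all $\eta,\eta'>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta'$. We may assume that all vertices of $U$ have the same degree [13] and that no vertex is isolated.

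Let $\Omega$ be a finite probability space of full support, with an orthonormal basis $1,\chi_1,\chi_2,\dots$ of its real functions. Every $h:\Omega^R\to\mathbb R$ is a multilinear polynomial in the variables $\chi_k(\omega_j)$, with at most one variable from each coordinate $j$ in a monomial. The *influence* $\mathrm{Inf}_j(h)$ is the sum of the squared coefficients of the monomials involving coordinate $j$. Replacing the variables by independent standard normals gives a random variable $\tilde h$. We use two known results.

**Fact 1 (invariance principle [16, 10]).** *Fix $\Omega$, numbers $\eta,\gamma\in(0,1)$, and a Lipschitz function $\Psi:\mathbb R^3\to\mathbb R$. There is a $\theta>0$, independent of $R$, with the following property. Let $h_1,h_2,h_3:\Omega^R\to[0,1]$ have all influences at most $\theta$. Suppose that, for all $i$ and $d$, the squared coefficients of $h_i$ in degrees above $d$ sum to at most $(1-\eta)^{2d}$. Then*
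$$|\mathcal E\Psi(h_1,h_2,h_3)-\mathcal E\Psi(\tilde h_1,\tilde h_2,\tilde h_3)|\le\gamma .$$

**Fact 2 (sharp Young inequality [4, 15]).** *Among nonzero nonnegative $F_1,F_2,F_3\in L^{3/2}(\mathbb R^R)$, the ratio*
$$\iint F_1(y)F_2(z)F_3(-y-z)\,dy\,dz\ \Big/\ \prod_{i=1}^3\Big(\int F_i^{3/2}\Big)^{2/3}$$
*is maximized by $F_1=F_2=F_3=e^{-|\cdot|^2/3}$.*

## 3 Sketch and Limits of Chen, Tanahashi, and Wang's Algorithm

The algorithm of [5] computes a maximum-weight cycle cover $\mathcal C$ and cuts its cycles of length above $1/\epsilon$. The covers in this section consist of 4-cycles, so nothing is cut when $\epsilon\le\frac14$.

Call an edge *internal* if its ends lie on the same cycle of $\mathcal C$, and *external* otherwise. Let $B$ be the largest weight that a packing can collect from internal edges. Let $M_b$ be a maximum-weight $b$-matching of external edges.

The algorithm returns the best of three packings. The first collects at least $\frac12w(\mathcal C)$, the second is designed to collect $B$, and the third mixes edges of $\mathcal C$ and $M_2$. The analysis compares them with
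$$\mathrm{UB}=\min\{w(\mathcal C),\ B+w(M_2)\}\ \ge\ \mathrm{Opt}.$$
It counts only internal edges and edges of the $b$-matching. We call these edges *credited*.

**Lemma 1.** *There are arbitrarily large instances with $0<\mathrm{Opt}\le\frac{13}{24}\mathrm{UB}$.*

*Proof.* Let 24 divide $n$, and take $n/8$ disjoint copies of $K_{4,4}$. In each copy, give weight 2 to the edges of two disjoint 4-cycles and weight 1 to the other eight edges. All remaining pairs have weight 0. The chosen 4-cycles form the unique maximum cycle cover. A packing contains at most two edges of each of them. Hence $w(\mathcal C)=2n$ and $B=w(M_2)=n$, so $\mathrm{UB}=2n$.

Fix a packing and a copy. Let $g$ be the number of triples containing an edge of this copy. The edges used in the copy form $g$ disjoint paths, so there are at most $\min\{2g,8-g\}$ of them. At most four have weight 2. Their weight is therefore at most $\min\{4g,12-g\}\le6+g$. A triple is counted for at most one copy. Summing gives $\mathrm{Opt}\le\frac{6n}8+\frac n3=\frac{13}{12}n$. □

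No cover by 4-cycles gives a worse example.

**Lemma 2.** *If all cycles of $\mathcal C$ have length 4, then*
$$\mathrm{Opt}\ge\tfrac{11}{24}w(\mathcal C)+\tfrac1{12}(B+w(M_2))\ge\tfrac{13}{24}\mathrm{UB}.$$

*Proof.* For each cycle, fix a heaviest split of its vertices, either into a triple and a single vertex (type 1) or into two pairs (type 2). Chords count towards the weight. These splits have total weight at least $B$.

Contract each cycle to a node. Then $M_2$ becomes a loopless multigraph of maximum degree at most 8. In each component that is a tree, join a node of degree at most 1 to a new node by a dummy edge. Now every cycle of $\mathcal C$ can be assigned an incident edge as its *own*, with no edge assigned twice. A component containing $j$ contracted cycles has at most $4j$ edges, so there are at most $n$ edges in all.

By Shannon's theorem [18], a loopless multigraph of maximum degree at most 8 has a proper edge coloring with 12 colors. Swapping colors along alternating paths makes the class sizes differ by at most one. Since 12 divides $n$, each class then has at most $n/12$ edges.

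Give each cycle a *special* color. For type 1, it is a color absent at its node. For type 2, it is the color of its own edge. For each color $c$, form a partition as follows.

- A cycle with special color $c$ uses its fixed split.
- Every other cycle is split into a triple and a single vertex. If an edge of $M_2$ with color $c$ meets the cycle, its endpoint is the single vertex.
- For each edge of $M_2$ with color $c$, merge the parts containing its ends.

A vertex is forced to be single for at most two of the eleven nonspecial colors of its cycle. So we can make the unforced choices at random in such a way that every vertex is single for $11/4$ of these colors in expectation.

Each merge joins a single vertex to a single vertex or a pair, because an edge has at most one owner. The parts of size 2 or 3 number at most one per cycle plus one per edge of color $c$, which is at most $\frac n4+\frac n{12}=\frac n3$. The remaining single vertices therefore complete them to a packing.

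Now choose $c$ uniformly. Each fixed split, and each edge of $M_2$, is collected with probability at least $\frac1{12}$. The nonspecial colors contribute, in addition, a fraction $\frac1{12}(11-2\cdot\frac{11}4)=\frac{11}{24}$ of each edge of $\mathcal C$. □

A better upper bound on the optimum would leave a second obstacle.

**Lemma 3.** *For every $b\ge1$ and $\gamma>0$, there are arbitrarily large instances with $\mathrm{Opt}\ge n$ in which every packing has credited weight at most $(1+2\gamma)\frac{11}{18}n$. For $b=2$, the constant $\frac{11}{18}$ can be replaced by $\frac7{12}$.*

*Proof.* Pairs not mentioned below have weight 0.

For $b=2$, take the graph of Lemma 1, with $1+2\gamma$ and $1+\gamma$ in place of the weights 2 and 1. Add $n/3$ disjoint triangles of unit edges, each meeting three different copies. Then $\mathcal C$ and $M_2$ are unchanged, and $\mathrm{Opt}\ge n$. A packing uses at most $\min\{2g,8-g\}\le2+g$ edges of each copy. So it has at most $\frac n4+\frac n3=\frac7{12}n$ positive credited edges.

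For general $b$, let $h\ge b$ and $n=12h$. Take three sets $V_1,V_2,V_3$, each consisting of $h$ disjoint 4-cycles with edge weight $1+2\gamma$. Properly 2-color the vertices of every cycle. Join $V_1$ to $V_2$ by a $b$-regular bipartite graph $J$ whose edges have weight $1+\gamma$ and join opposite colors. Split $V_2\cup V_3$ into $4h$ cycle edges, and complete them to disjoint triangles using the vertices of $V_1$. Newly added edges get weight 1. Thus $\mathrm{Opt}\ge n$.

The 4-cycles form the unique maximum cycle cover. Every positive external edge has exactly one end in $V_1$, so the positive edges of $M_b$ are exactly those of $J$. The positive credited edges therefore form a bipartite graph, and each cycle in $V_3$ is a component of it. A packing uses at most $2h$ of these edges in $V_3$ and at most $\frac23\cdot8h$ elsewhere. The total is $\frac{11}{18}n$. □

Lemmas 1–3 give our first theorem.

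**Theorem 1.** *No algorithm guarantees weight $\rho\cdot\mathrm{UB}$ for a constant $\rho>\frac{13}{24}$. When $\mathcal C$ consists of 4-cycles, the minimum of $\mathrm{Opt}/\mathrm{UB}$ is exactly $\frac{13}{24}$. An analysis that counts only credited edges cannot prove an approximation ratio above $\frac7{12}$ for $b=2$, or above $\frac{11}{18}$ for any constant $b$.*

We do not determine whether $\frac{13}{24}$ is attainable for other cycle lengths. The rest of the paper concerns arbitrary algorithms.

## 4 Construction of Hard Instances

Fix a small rational $\epsilon>0$ and put $\eta=\epsilon/6$. Give $\{0,1\}^R$ the product measure in which each bit is 1 with probability $\frac13$. A *noisy copy* of $x$ is obtained by resampling each bit independently with probability $\eta$. Let $Kg(x)$ be the expected value of $g$ at a noisy copy of $x$.

For a uniform $\omega\in\{1,2,3\}^R$, define $x^1,x^2,x^3\in\{0,1\}^R$ by setting $x^i_j=1$ exactly when $\omega_j=i$.

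**Lemma 4.** *There is a $\theta>0$, depending only on $\epsilon$, such that the following holds. If $g_1,g_2,g_3:\{0,1\}^R\to[0,1]$ and all influences of all $Kg_i$ are at most $\theta$, then*
$$\mathcal E\prod_{i=1}^3Kg_i(x^i)\le\prod_{i=1}^3\|g_i\|+\frac\epsilon2 .$$

*Proof.* On the uniform space $\Omega=\{1,2,3\}$, the functions $\phi_i=(3\cdot\mathbf 1_{\{i\}}-1)/\sqrt2$ have mean 0, variance 1, and sum 0. The function $h_i(\omega)=Kg_i(x^i)$ is a multilinear polynomial in $\phi_i(\omega_1),\dots,\phi_i(\omega_R)$. It has the same influences as $Kg_i$, and the same sum of squared coefficients in each degree. Since $K$ multiplies degree $d$ by $(1-\eta)^d$, Fact 1 applies.

The variable $\tilde h_i$ is a function of a standard Gaussian vector $Y_i\in\mathbb R^R$, and $Y_1+Y_2+Y_3=0$. The density of $(Y_1,Y_2)$ at $(y,z)$ is proportional to $e^{-(|y|^2+|z|^2+|y+z|^2)/3}$. For bounded measurable $f_i\ge0$, apply Fact 2 to $F_i=f_ie^{-|\cdot|^2/3}$. It says that $\mathcal E\prod_if_i(Y_i)/\prod_i\|f_i(Y_i)\|$ is largest when all $f_i=1$. Hence
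$$\mathcal E\prod_if_i(Y_i)\le\prod_i\|f_i(Y_i)\|.\tag{1}$$

Let $\kappa(s)$ be the point of $[0,1]$ nearest to $s$. Apply Fact 1, with error $\gamma$, to the Lipschitz function $\prod_i\kappa(s_i)$ and to the three functions $\kappa(s_i)^{3/2}$. Together with (1), this gives
$$\mathcal E\prod_ih_i\le\prod_i\|\kappa(\tilde h_i)\|+\gamma\le\prod_i\big(\mathcal E[h_i^{3/2}]+\gamma\big)^{2/3}+\gamma .$$
Jensen's inequality gives $\|h_i\|\le\|g_i\|\le1$. A sufficiently small $\gamma$ proves the lemma. □

Take a unique game whose value is either at least $1-\eta$ (the *yes case*) or less than $\epsilon\eta\theta^2/24$ (the *no case*). Let $X=W\times\{0,1\}^R$. The first two steps produce a list of ordered triples over $X$.

1. Define a random triple $(a_1,a_2,a_3)$ as follows.
   - (a) Choose $u\in U$ uniformly. Choose three edges $e_i=(u,v_i)$ at $u$, uniformly and independently.
   - (b) Choose $x^1,x^2,x^3$ as above, and take noisy copies $y^1,y^2,y^3$ with independent noise.
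   - (c) Put $a_i=(v_i,y^i\circ\pi_{e_i})$, where $(y\circ\pi)_j=y_{\pi(j)}$.
2. Write down a list $\mathcal T$ of $m$ triples, with repetitions, whose uniform member has this distribution. (*Comment:* The probabilities have a common denominator of polynomial size, so $m$ is polynomial. Every element of $X$ occurs in the list.)

For $u\in U$, let $\mu_u$ be the distribution of $a_1$ given $u$. Write $\|\cdot\|_u$ for the norm under $\mu_u$.

**Lemma 5.** *In the yes case, some $S\subseteq X$ contains exactly one of the three entries of at least $(1-\epsilon)m$ triples of $\mathcal T$. In the no case, all $f_1,f_2,f_3:X\to[0,1]$ satisfy*
$$\mathcal E_{\mathcal T}\prod_if_i(a_i)\le\mathcal E_u\prod_i\|f_i\|_u+\epsilon .\tag{2}$$

*Proof.* In the yes case, take an optimal labeling $\ell$ and let $S=\{(v,y):y_{\ell(v)}=1\}$. With probability at least $1-6\eta$, all three edges are satisfied and coordinate $\ell(u)$ is resampled in none of the three copies. Exactly one entry then lies in $S$.

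In the no case, define $g_{u,i}(x)=\mathcal E_{e=(u,v)}f_i(v,x\circ\pi_e)$. The left side of (2) equals $\mathcal E_u\mathcal E\prod_iKg_{u,i}(x^i)$, and Jensen's inequality gives $\|g_{u,i}\|\le\|f_i\|_u$. Call $u$ *influential* if $\mathrm{Inf}_j(Kg_{u,i})>\theta$ for some $i$ and $j$. By Lemma 4, it suffices to show that at most an $\epsilon/2$ fraction of $U$ is influential.

Suppose otherwise, and label each influential $u$ with such a $j$. For $v\in W$, list the coordinates that have influence at least $\theta/2$ in some $Kf_i(v,\cdot)$. The influences of each of these three functions sum to at most $\max_dd(1-\eta)^{2d}\le1/\eta$. So the list has at most $6/(\eta\theta)$ members. Label $v$ with a uniform member, or arbitrarily if the list is empty.

Influence is convex in the function, and here it is at most 1. Thus, for at least a $\theta/2$ fraction of the edges $e=(u,v)$ at an influential $u$, the coordinate $\pi_e^{-1}(j)$ is on the list of $v$. The expected fraction of satisfied edges is at least $\frac\epsilon2\cdot\frac\theta2\cdot\frac{\eta\theta}6$, a contradiction. □

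The remaining steps turn $\mathcal T$ into an instance $G$ of MTP. Let $N$ be the least multiple of 3 that is at least $m$ and at least a sufficiently large constant $N_0(\epsilon)$.

3. For each member $\tau=(a_1,a_2,a_3)$ of $\mathcal T$, create $N$ vertices. Each *owns* three ordered *slots*, with the *names* $a_1,a_2,a_3$. (*Comment:* There are $n=Nm$ vertices. The number of slots named $a$ is a positive multiple of $N$. We write it as $3n_a$.)
4. Independently for each $a\in X$, order the slots named $a$ uniformly at random. Cut this sequence into $n_a$ consecutive *blocks* of three slots.
5. Give weight 1 to each pair of distinct vertices that own slots in a common block, and weight 0 to all other pairs. (*Comment:* Each vertex meets at most six unit edges.)

**Lemma 6.** *In the yes case, $\mathrm{Opt}\ge(1-7\epsilon)n$ for every outcome of Step 4.*

*Proof.* Take $S$ from Lemma 5. Call a vertex *fine* if exactly one of its slots has a name in $S$. The blocks that have a name in $S$ and only fine owners give disjoint triangles of unit edges. At most $\epsilon n$ vertices are not fine, and each of them excludes at most six fine vertices. So these triangles cover at least $(1-7\epsilon)n$ vertices. □

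To treat the no case, we encode packings by letters on the slots. A *marking* assigns one of the letters $\mathsf{T,L,C,E,O}$ to every slot. Each vertex and each block then shows a word of three letters. The marking is *legal* if, up to the order of letters,

- each vertex shows $\mathsf{TOO}$, $\mathsf{LOO}$, $\mathsf{CCO}$, $\mathsf{EOO}$, or $\mathsf{OOO}$, and
- each block shows $\mathsf{TTT}$, $\mathsf{LCO}$, $\mathsf{EEO}$, or $\mathsf{OOO}$.

The five kinds of vertex words have *costs* $0,0,1,\frac12,1$, respectively. The cost of a legal marking is the sum over all vertices.

Consider the bipartite multigraph on vertices and blocks whose edges are the slots. Call a vertex *bad* if it lies on a cycle of length 2, 4, or 6 in this multigraph.

**Lemma 7.** *If at most $\epsilon n$ vertices are bad, then every packing $P$ has an associated legal marking whose cost $D$ satisfies $w(P)\le n-D+3\epsilon n$.*

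*Proof.* Ignore the edges of all triples that contain a bad vertex. This loses weight at most $3\epsilon n$. Each remaining unit edge of $P$ comes from a unique block, in which each of its ends owns exactly one slot. Mark the slots as follows.

- A triangle of unit edges comes from a single block, since otherwise its vertices would lie on a 6-cycle. Mark this block $\mathsf{TTT}$.
- If a triple has exactly two unit edges, they come from different blocks. In each block, mark the slot of the path's center $\mathsf C$ and the slot of its leaf $\mathsf L$.
- If a triple has exactly one unit edge, mark the two slots of that edge $\mathsf E$.

Mark all other slots $\mathsf O$. A block has only three slots, so it cannot serve two disjoint triples. Hence the marking is legal.

The retained unit edges divide the vertices into triangles, two-edge paths, single edges, and isolated vertices. In each case, the cost of the component is its number of vertices minus its number of edges. The retained weight is therefore $n-D$. □

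For a marking, let $P_\tau$ be the empirical distribution of the words on the $N$ vertices created for $\tau$. Let $Q_a$ be that of the words on the blocks named $a$. Let $q_a$ be that of the letters on the slots named $a$; it is determined by $Q_a$. Define
$$\Phi=\mathcal E_{\tau\in\mathcal T}H(P_\tau)+\sum_{a\in X}\frac{n_a}n\big(H(Q_a)-3H(q_a)\big).$$

**Lemma 8.** *With probability at least $0.9$, at most $\epsilon n$ vertices are bad and every marking satisfies $\Phi\ge-\epsilon$.*

*Proof.* Fix a vertex. Reveal the blocks at this vertex, and then the blocks at its neighbors. This reveals $O(1)$ slots. Each new member of a block is uniform among at least $N-O(1)$ slots, of which only $O(1)$ belong to vertices already seen. Unless one of those is chosen, the vertex is not bad. So the expected number of bad vertices is $O(n/N)$. For large $N_0$, Markov's inequality shows that there are more than $\epsilon n$ with probability at most $0.05$.

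For the second claim, recall a standard estimate. Over an alphabet of size $k$, the number of sequences of length $s$ with a given attainable empirical distribution $p$ lies between $(s+1)^{-k}e^{sH(p)}$ and $e^{sH(p)}$.

Fix a *profile*, that is, a choice of all $P_\tau$ and $Q_a$. At most $\exp(N\sum_\tau H(P_\tau))$ markings have these $P_\tau$. Fix one of them. If its letter distributions differ from the $q_a$, it cannot have this profile. Otherwise, Step 4 turns the slots named $a$ into a uniform sequence with empirical distribution $q_a$. The blocks of this sequence have distribution $Q_a$ with probability at most
$$(3n+1)^5\exp\big(n_a(H(Q_a)-3H(q_a))\big).$$
By independence and a union bound, the profile occurs with probability at most $(3n+1)^{5|X|}e^{n\Phi}$.

There are at most $(3n+1)^{125(m+|X|)}$ profiles, and $|X|\le3m$. So some profile with $\Phi<-\epsilon$ occurs with probability at most $\exp(O(m\ln n)-\epsilon n)$. Since $N\ge m$, we have $m\ln n\le2n(\ln N)/N$. This probability is thus below $0.05$ for large $N_0$. □

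## 5 Analysis of the Gap

We now show that, in the no case, a legal marking of small cost has negative $\Phi$. Fix a legal marking of cost $D$.

For a name $a$, let $t,y,x,z$ be the fractions of its blocks of the kinds $\mathsf{TTT},\mathsf{LCO},\mathsf{EEO},\mathsf{OOO}$, respectively. Put $r=z+\frac{x+y}2$, so that
$$t+r+\frac{x+y}2=1.\tag{3}$$
All these quantities are functions of $a$. Define five functions from $X$ to $[0,7]$ by
$$f_{\mathsf T}=t^{2/3},\qquad f_{\mathsf O}=r^{2/3},\qquad f_{\mathsf E}=\sqrt{\tfrac43x}\;r^{1/6},$$
$$f_{\mathsf L}=\tfrac1{10}\sqrt y\;r^{1/6},\qquad f_{\mathsf C}=\tfrac{20}3\sqrt y\;r^{1/6}.$$
If the letter $s$ occurs on a slot named $a$, then $f_s(a)>0$.

**Lemma 9.** *For every $a\in X$, we have $H(Q_a)-3H(q_a)\le3\sum_sq_a(s)\ln f_s(a)$.*

*Proof.* The four kinds of block words have 1, 6, 3, and 1 orderings. Hence
$$H(Q_a)\le-t\ln t-y\ln\frac y6-x\ln\frac x3-z\ln z.$$
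The letters $\mathsf{T,L,C,E,O}$ have frequencies $t,\frac y3,\frac y3,\frac{2x}3$, and $q=\frac{z+2r}3$. Convexity gives $3q\ln q\le z\ln z+2r\ln r$. Therefore
$$H(Q_a)-3H(q_a)\le2t\ln t+y\ln\frac{2y}3+x\ln\frac{4x}3+2r\ln r.$$
The right side equals $3\sum_sq_a(s)\ln f_s(a)$, because $2q+\frac{x+y}3=2r$. □

For $\tau=(a_1,a_2,a_3)\in\mathcal T$, define
$$Z_\tau=\sum_\sigma200^{-\mathrm{cost}(\sigma)}f_{\sigma_1}(a_1)f_{\sigma_2}(a_2)f_{\sigma_3}(a_3),$$
where $\sigma$ ranges over the 13 legal ordered vertex words.

**Lemma 10.** $\displaystyle\Phi-\frac Dn\ln200\le\ln\mathcal E_\tau Z_\tau$.

*Proof.* Concavity of the logarithm gives
$$H(P_\tau)+\mathcal E_{\sigma\sim P_\tau}\Big[\sum_i\ln f_{\sigma_i}(a_i)-\mathrm{cost}(\sigma)\ln200\Big]\le\ln Z_\tau .$$
Average this over $\tau$. The cost averages to $D/n$. The terms $\ln f_{\sigma_i}(a_i)$ count every slot once, with weight $1/n$. Grouping the slots by name, these terms give
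$$\sum_a\frac{n_a}n\cdot3\sum_sq_a(s)\ln f_s(a).$$
Now apply Lemma 9 on the left and Jensen's inequality on the right. □

**Lemma 11.** *In the no case, $\mathcal E_\tau Z_\tau\le\frac{1280}{1479}+4500\epsilon$.*

*Proof.* Apply (2) to each of the 13 words, after dividing the functions by 7. The total error is at most $13\cdot7^3\epsilon<4500\epsilon$. It remains to show, for every $u$, that
$$A_u=\sum_\sigma200^{-\mathrm{cost}(\sigma)}\prod_i\|f_{\sigma_i}\|_u\le\frac{1280}{1479}.$$

For the rest of this proof, let $t,r,x,y$ denote the averages of these functions under $\mu_u$. They still satisfy (3). Each $f_s^{3/2}$ is a constant multiple of one of the concave expressions $t$, $r$, $y^{3/4}r^{1/4}$, and $x^{3/4}r^{1/4}$. So $\|f_s\|_u$ is at most the formula for $f_s$ evaluated at the averages. Summing over the five kinds of vertex words,
$$A_u\le3t^{2/3}r^{4/3}+\tfrac3{10}\sqrt y\,r^{3/2}+\tfrac23yr+\sqrt{\tfrac3{50}x}\;r^{3/2}+\tfrac1{200}r^2 .$$

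The inequality of arithmetic and geometric means gives
$$3t^{2/3}r^{4/3}\le\tfrac83tr+\tfrac9{16}r^2,$$
$$\tfrac3{10}\sqrt y\,r^{3/2}\le\tfrac23yr+\tfrac{27}{800}r^2,\qquad\sqrt{\tfrac3{50}x}\;r^{3/2}\le\tfrac43xr+\tfrac9{800}r^2 .$$
Substituting these bounds and using (3), we obtain
$$A_u\le\tfrac83r\Big(t+\frac{x+y}2\Big)+\tfrac{49}{80}r^2=\tfrac83r-\tfrac{493}{240}r^2\le\frac{16}9\cdot\frac{240}{493}=\frac{1280}{1479}.\qquad\square$$

Suppose that we are in the no case and that the event of Lemma 8 occurs. By Lemmas 7, 10, and 11,
$$\frac{\mathrm{Opt}}n\le1+3\epsilon+\frac{\epsilon+\ln\big(\frac{1280}{1479}+4500\epsilon\big)}{\ln200}.$$
We have $\ln\frac{1479}{1280}>0.1445$ and $\ln200<5.2984$. So the right side tends to a number below $0.97273$ as $\epsilon\to0$. For small $\epsilon$, we get $\mathrm{Opt}\le0.97275\,n$. In the yes case, Lemma 6 gives $\mathrm{Opt}\ge(1-7\epsilon)n$.

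Consider an algorithm with expected ratio $0.9728$, and take $\epsilon$ small enough that $0.9728(1-7\epsilon)>0.97275$. No packing weighs more than $n$. So in the yes case, the algorithm finds a packing of weight above $0.97275\,n$ with at least a positive constant probability. A constant number of runs then distinguishes the two cases with bounded error.

Finally, add 1 to every edge weight. The weights become 1 and 2, so they satisfy the triangle inequality, and every packing gains exactly $n$. The gap becomes $(2-7\epsilon)n$ versus $1.97275\,n$, and $1.97275/2<0.9864$. This proves our main result.

**Theorem 2.** *Assume the UGC and $NP\not\subseteq BPP$. Then no randomized polynomial-time algorithm achieves an expected ratio of $0.9728$ for MTP, even when all weights are 0 or 1 and every vertex meets at most six edges of weight 1. Under the same assumptions, none achieves an expected ratio of $0.9864$ for metric MTP, even when all weights are 1 or 2.*
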